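# A Short Termination Proof for the Iterative Synthesis of Threshold Functions

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $\operatorname{Sgn} u$ equal $1$, $0$ or $-1$ according as the real number $u$ is positive, zero or negative. A Boolean function is a map $\phi$ from the vertices $x\in\{-1,1\}^n$ of the $n$-cube to $\{-1,1\}$. It is a threshold function if it has a realization

$$\phi(x)=\operatorname{Sgn}(w_0+w_1x_1+\cdots+w_nx_n). \tag{1}$$

Wong and Eisenberg [1] compute such a realization by repeatedly adding a projection of the current error. Their main theorem, Theorem 1 below, allows projection on any subspace containing a function whose sign is $\phi$ at every vertex. It asserts that the iteration reaches such a function in finitely many steps.

Their proof is of the type given by Novikoff [2] for the perceptron. The simplest earlier method I know is Ridgway's [3–6], which expands the squared distance to a large solution and shows that a gain outweighs a loss. The proof in this note keeps Ridgway's distance but dispenses with the expansion and the estimates of its terms. It rests on one observation: *before the projection is applied, every wrong value moves toward the corresponding value of a suitably scaled solution, and does not pass it.* There is thus no loss to outweigh.

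For completeness, the two corollaries and the second theorem of [1] are also proved. No result from the references is used in the proofs.

## REPRESENTATION OF BOOLEAN FUNCTIONS

Let $S_n$ be the space of real functions on the vertices, with

$$(f,g)=2^{-n}\sum_x f(x)g(x),\qquad \|f\|^2=(f,f). \tag{2}$$

In [1] each vertex is drawn as a subinterval of $[0,1)$ of length $2^{-n}$, so that (2) becomes an integral. The difference is one of notation only. The Rademacher functions are here $1,x_1,\dots,x_n$. Their span is denoted by $S_n^-$, and its orthogonal complement by $S_n^+$.

Projections are orthogonal. The proof of Theorem 1 uses only that the projection on a subspace $M$ is a linear map into $M$ which fixes the elements of $M$ and does not increase norms.

## ITERATIVE PROCEDURE

**THEOREM 1.** *Let $\phi$ be a Boolean function and $P$ the projection on a subspace $M$ of $S_n$. Assume that $\operatorname{Sgn} y=\phi$ for some $y\in M$, and put*

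$$f_0=P\phi,\qquad f_{m+1}=f_m+P[\phi-\operatorname{Sgn} f_m]. \tag{3}$$

*Then there is an $N$ such that $\operatorname{Sgn} f_m=\phi$ and $f_{m+1}=f_m$ for all $m\ge N$.*

**PROOF.** Since $y$ vanishes at no vertex, we may scale it so that $|y(x)|\ge2$ for all $x$. Let $D(f)=\sum_x [y(x)-f(x)]^2$. As $f_m\in M$, we have

$$f_{m+1}=Pg,\qquad\text{where } g=f_m+\phi-\operatorname{Sgn} f_m .$$

Where $\operatorname{Sgn} f_m(x)=\phi(x)$, we have $g(x)=f_m(x)$. At any other vertex, $f_m(x)$ is zero or opposite in sign to $y(x)$, so its distance $d$ from $y(x)$ is at least $2$. There $g(x)$ is $f_m(x)$ moved one or two units toward $y(x)$. The term $d^2$ of $D$ becomes $(d-1)^2$ or $(d-2)^2$, and so falls by at least $3$.

Projecting cannot increase $D$, because $y-Pg=P(y-g)$. Hence $D(f_{m+1})\le D(f_m)-3$ unless $\operatorname{Sgn} f_m=\phi$. Since $D\ge0$, some $f_N$ has $\operatorname{Sgn} f_N=\phi$, and by (3) the sequence is constant from then on. ∎

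The proof applies to any starting point in $M$ and any finite set of vertices, so it includes partially specified functions. It also counts errors. Let $E_m$ be the number of vertices where $\operatorname{Sgn} f_m\ne\phi$. Each of them lowers $D$ by at least $3$, and $f_0$ is the result of one step from the zero function. Scaling so that $\min|y|=2$ therefore gives

$$\sum_{m\ge0}E_m\le\frac{D(0)}{3}=\frac43\,\frac{\sum_x y(x)^2}{\min_x y(x)^2}. \tag{4}$$

In particular, the right side bounds the least $N$.

**COROLLARY 1.** *If $\phi$ is a threshold function and $M=S_n^-$, then (3) ends in a realization of $\phi$.*

**PROOF.** Take for $y$ the affine function in (1). ∎

**COROLLARY 2.** *Let $u^{(i)}$ list the vertices where $\phi=1$, and $v^{(j)}$ those where $\phi=-1$. Suppose that*

$$\sum_i\lambda_iu^{(i)}=\sum_j\mu_jv^{(j)},\qquad \sum_i\lambda_i=\sum_j\mu_j=1, \tag{5}$$

*with every $\lambda_i$ and $\mu_j$ positive. If $M=S_n^+$, then (3) ends in an $f\in S_n^+$ with $\operatorname{Sgn} f=\phi$.*

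**PROOF.** Put $y(u^{(i)})=\lambda_i$ and $y(v^{(j)})=-\mu_j$. Then $\operatorname{Sgn} y=\phi$, and (5) says that $y$ is orthogonal to $x_1,\dots,x_n$ and $1$. Thus $y\in S_n^+$. ∎

When $y$ is allowed to vanish at some vertices, Wong and Eisenberg use a second iteration and assert only convergence. We write their constants $|K_m|$ as the norms which they represent (see equations (34) and (39) of [1]).

**THEOREM 2.** *Let $\phi$ be a Boolean function and $P$ the projection on a subspace $M$ of $S_n$. Assume that the cone $C=\{y\in M:\phi(x)y(x)\ge0\text{ for all }x\}$ has a nonzero element. Put*

$$f_0=\frac{P\phi}{\|P\phi\|},\qquad f_{m+1}=\frac{f_m+\Delta_m}{\|f_m+\Delta_m\|},\qquad \Delta_m=\tfrac12P\bigl[\,|f_m|(\phi-\operatorname{Sgn} f_m)\bigr]. \tag{6}$$

*Then no denominator vanishes, and $f_m$ converges to a nonzero $f\in C$. In particular, $\operatorname{Sgn} f=\phi$ wherever $f\neq0$.*

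**PROOF.** Consider the recursion without its normalization:

$$h_0=P\phi,\qquad g_m=\tfrac12(h_m+\phi|h_m|),\qquad h_{m+1}=Pg_m .$$

The function $g_m$ is $h_m$ with each value of the wrong sign replaced by zero. If $y\in C$, then $|y-h_m|=|y|+|h_m|$ at every vertex so changed. Squaring, summing and projecting, we obtain

$$\|y-h_{m+1}\|^2\le\|y-g_m\|^2\le\|y-h_m\|^2-\|h_m-g_m\|^2. \tag{7}$$

So $h_m$ is bounded and $h_m-g_m\to0$. Let $h\in M$ be the limit of a subsequence of $h_m$. Since $\phi g_m\ge0$, we have $h\in C$. By (7) with $y=h$, the numbers $\|h-h_m\|$ do not increase, and so the whole sequence tends to $h$.

Now take a nonzero $y\in C$. Then

$$(y,h_{m+1})=(y,g_m)\ge(y,h_m),\qquad (y,h_0)=(y,\phi)>0.$$

Hence neither $h$ nor any $h_m$ is zero. The recursion is positively homogeneous, so (6) is well defined and $f_m=h_m/\|h_m\|\to h/\|h\|$. ∎

## CONCLUSION

The proof of Theorem 1 in [1] derives a lower bound for $(y,f_m)$ and an upper bound for $\|f_m\|^2$, and sets them against each other by the Schwarz inequality. A further argument shows that a stationary iterate has the right signs.

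Ridgway's method [3] is presented by Block and Levin [4], appears in textbook form in [5], and was recently extended to convex inequalities by Bauschke and Tung [6]. Applied to (3), with $e=\phi-\operatorname{Sgn} f_m$, it begins with

$$\|y-f_{m+1}\|^2=\|y-f_m\|^2-2(y,Pe)+2(f_m,Pe)+\|Pe\|^2. \tag{8}$$

One removes $P$ from the inner products by self-adjointness, and proves the three estimates

$$(y,e)\ge2^{-n}\min|y|\quad(e\ne0),\qquad (f_m,e)\le0,\qquad \|Pe\|^2\le4. \tag{9}$$

One then enlarges $y$ until the gain from the first exceeds the loss from the third.

The present proof replaces (8), self-adjointness and (9) by a remark about three points on a line. A vertex-by-vertex estimate of (8) would also yield (4), so the improvement claimed is in the argument rather than the bound. The inner product is in fact not needed. Let $\operatorname{Sgn} y=\phi$, $|y|\ge2$ and $1\le p<\infty$, and let $Q$ be any map of $S_n$ into itself, linear or not, which does not increase $\sum_x|y(x)-f(x)|^p$. The same proof, with a fall of $1$ in place of $3$, shows that $f_{m+1}=Q(f_m+\phi-\operatorname{Sgn} f_m)$ reaches a function of sign $\phi$.

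The use of the distance to an enlarged solution belongs to Ridgway's method. Decreasing distances already underlie the relaxation method of Agmon [7] and of Motzkin and Schoenberg [8]. Treating a correction and a projection separately is also familiar in convex feasibility [9]; a close instance is the reflection in an orthant, followed by projection, studied by Bauschke and Kruk [10]. The contribution here is the observation that, once (3) is so separated, the fixed corrections cannot overshoot, and that this suffices for termination. The proof of Theorem 2 is the standard one for alternating projections [9], and no novelty is claimed for its method.

Finally, it is remarked in [1] that Theorem 1 remains true when the increment in (3) is multiplied by $a_m\ge0$, provided that $A_m^2/B_m\to\infty$, where $A_m=\sum_{k\le m}a_k$ and $B_m=\sum_{k\le m}a_k^2$. Unbounded steps can overshoot, so for this extension we return to the usual balance of gain and loss. Take $\min|y|=1$ and measure $D$ from $cy$, with $c>0$. At step $k$ a wrong value lies at distance $d\ge c$ and moves by $s=a_k$ or $2a_k$. Its term falls by $2ds-s^2\ge2ca_k-4a_k^2$. If every iterate had a wrong value, summation would give

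$$2cA_m\le2^n\bigl[(c\|y\|+1)^2+4B_m\bigr]$$

for all $m$ and all $c>0$. Since $B_m$ is nondecreasing and eventually positive, the choice $c=\sqrt{B_m}$ would make $A_m/\sqrt{B_m}$ bounded, contrary to assumption.
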